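\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),leftmargin=*}

\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Vb}{V^{\mathrm{blk}}}

\begin{document}
\title[Covering a Short Sale Gradually]{Covering a Short Sale Gradually under Margin Risk and Recall Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 91G80; Secondary: 93E20, 60G40, 35R35}
\keywords{Short selling; Margin risk; Recall risk; Singular control; State constraint; Descartes' rule of signs}

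\begin{abstract}
A short seller who buys back part of his position raises the price at which the rest will exhaust his collateral. We study this option in the model of Glover and Hulley, where a risk-neutral trader is short a geometric Brownian stock, earns no rebate and faces recall at an independent exponential time, but must close in a single trade. We allow any non-increasing position, count realised profits as collateral, and add a proportional maintenance margin, which may be zero. We solve the resulting state-constrained singular control problem for all parameter values. When the drift is below the discount rate, the unique optimal strategy buys back just enough to keep equity per share above a self-imposed margin schedule, which we obtain from ordinary differential equations. If the discount rate is positive and the sale has positive value, no strategy with finitely many trades is optimal, although profits are linear and trades have no price impact. We also give an explicit criterion for positive value, which does not involve the collateral, and determine the best size of the sale. The key step is an application of Descartes' rule of signs to the marginal value of a share.
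\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}
A short sale can end against the seller's wishes in two ways. A rising price can use up the collateral that secures the stock loan, and the lender can ask for the stock back \citep[see][]{DAv02}. The first of these risks depends on the size of the position. Consider a trader who sells 100 shares at \$1.00 each and has \$50 with which to absorb losses. He is forced out when the price reaches \$1.50. If he buys back 50 shares at \$0.90, the other 50 can be held until the price reaches \$2.10.

\citet{GH22} determined when a short position exposed to both risks should be closed. In their model the stock is a geometric Brownian motion, recall arrives at an exponential time, and the whole position is repurchased in one trade. We call this \emph{block covering}. It leads to an optimal stopping problem with a fixed knock-out barrier. We ask what the trader should do if he may buy back part of the position, and so move the barrier.

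Without the collateral constraint the question would be empty. Profits are linear in the number of shares, so a gradual strategy would be an average of block strategies and could not beat the best of them. With the constraint, all shares draw on one pool of collateral, and a share that is covered early supports the others.

We solve this problem for all parameter values, and for any proportional maintenance margin $h\geq0$. The case $h=0$ is the constraint of \citet{GH22}. Write $\mu$ and $\sigma$ for the drift and volatility of the stock, $r\geq0$ for the discount rate, and $\lambda>0$ for the recall intensity. If $\mu\geq r$, immediate covering is optimal. If $\mu<r$, there is a unique optimal strategy (Theorem~\ref{thm:main}). The trader imposes on himself a required equity per share, which depends on the current price, and buys back the least amount needed to meet it. For $r>0$, the requirement equals the broker's above a price $z_0$, increases strictly as the price falls below $z_0$, and becomes infinite at a price $z_\infty>0$. After a possible initial trade, he therefore covers only when the price makes a new low or when the broker forces him to.

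Several economic conclusions follow. The sale has positive value if and only if
\[
\mu<0\qquad\text{or}\qquad 2\lambda\mu^2<\sigma^2r(r-\mu),
\]
whatever the positive collateral budget, provided it meets the initial margin. Under this condition and $r>0$, every strategy with finitely many trades is strictly suboptimal (Theorem~\ref{thm:gradual}). If also $\mu\geq0$, the trader chooses a smaller position than his collateral permits, although he is risk neutral (Proposition~\ref{prop:size}). The gain from gradual covering can be large. In an example that we solve in closed form, with collateral equal to half the sale proceeds, it more than triples the value of the position. In the same example it adds about 8\% to the value of a block strategy whose size is also chosen optimally.

The mathematical difficulty is that the control moves the boundary of the state space. The marginal value of a share must vanish on that boundary as well as on a free boundary, and the equations for the free boundary have denominators with no evident sign. We observe that, for a fixed barrier, the marginal value is a combination of at most six powers of the price. One of its coefficients keeps its sign along the free boundary. Descartes' rule of signs then allows at most four zeros, and we can account for all four. This shows both that the free boundary can be continued until it meets the margin constraint and that the variational inequality holds.

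Besides \citet{GH22}, optimal short covering has been treated as a stopping problem by \citet{CT15} and \citet{Chu16}, whose models have no collateral constraint. The idea that such a constraint makes a trader cautious before it binds is due to \citet{GV92}, \citet{SV97} and \citet{LL04}, among others. \citet{WW10} study the costly adjustment of leverage under insolvency risk and find little incentive to sell after losses, a feature that our solution shares. Gradual liquidation at new price extremes was obtained by \citet{HH11} for portfolios of American options, where it is driven by risk aversion or price impact. Price impact is also central to the deleveraging model of \citet{BCL10}. More recently, \citet{CHMN26} have studied how an exchange should allocate forced buy-backs among accounts, and \citet{KBBB26} have proposed band rules for the collateral of a hedged short position. On the technical side, free boundaries described by non-linear ordinary differential equations are familiar from \citet{Pes98}. They appear in two-dimensional singular control problems in \citet{DEO22} and \citet{FR25}, and our verification argument has the standard form for such problems. We know of no earlier solution of the problem considered here.

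Section~\ref{Sec2} sets up the control problem. Section~\ref{Sec3} removes its dependence on the entry price and constructs the free boundary. Section~\ref{Sec4} builds a candidate solution and verifies it. Section~\ref{Sec5} returns to the short sale, and Section~\ref{Sec6} compares gradual covering with block covering.

\section{Short Covering as a Singular Control Problem}
\label{Sec2}
\subsection{The stock and the margin account}
Let $W$ be a Brownian motion with respect to a filtration satisfying the usual conditions. The stock price solves
\[
\dd X_t=\mu X_t\,\dd t+\sigma X_t\,\dd W_t,\qquad X_0=x>0,
\]
where $\mu\in\mathbb{R}$ and $\sigma>0$. Its generator is $\LL\coloneqq\frac12\sigma^2x^2\partial_x^2+\mu x\partial_x$. The recall time $\rho$ is exponential with rate $\lambda>0$ and is independent of the filtration. The discount rate is $r\geq0$, and we put $\alpha\coloneqq\lambda+r$.

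At time zero the trader sells $q>0$ shares and has collateral $c>0$. The broker requires equity of at least $h\geq0$ times the market value of the outstanding shares. We assume throughout that $c\geq hqx$, and write $\theta\coloneqq1/(1+h)$.

A \emph{strategy} is an adapted, right-continuous, non-increasing process $Q$ with values in $[0,q]$, and we set $Q_{0-}\coloneqq q$. It gives the number of shares still short if recall has not yet occurred. The trader's equity is his collateral plus his realised and unrealised profits,
\[
Y_t\coloneqq c-\int_0^tQ_s\,\dd X_s.
\]
As in \citet{GH22}, the rebate rate is zero and no interest is added to the collateral. The strategy is \emph{admissible} if, almost surely, for all $t\geq0$,
\begin{equation}
\label{eq:adm}
Y_t\geq hQ_tX_t,\qquad\text{and}\qquad Q_t=0\ \text{ whenever }\ Y_t=0.
\end{equation}
We identify strategies that are indistinguishable.

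\subsection{The trader's objective}
If recall occurs at time $t$, the present value of the trader's profit is
\[
\Pi_t\coloneqq\int_{[0,t]}\e^{-rs}(x-X_s)\,(-\dd Q_s)+\e^{-rt}Q_t(x-X_t).
\]
His problem is to find
\begin{equation}
\label{eq:problem}
V(x,c,q)\coloneqq\sup_{Q\text{ admissible}}\E(\Pi_\rho).
\end{equation}
The block strategies are $Q_t=q\mathbf{1}_{\{t<\tau\wedge\zeta\}}$, where $\tau$ is a stopping time and $\zeta$ is the first time that $X$ reaches $\theta(x+c/q)$. They are admissible, and we denote the supremum over them by $\Vb(x,c,q)$. For $h=0$ and $q=1$ this is the value function of \citet{GH22}. In general it is $q$ times their value function for the budget $\theta(x+c/q)-x$. They show that this supremum is attained.\footnote{See their Theorem~4.3. We cite their results by the numbering of the arXiv version of March 2019.}

\begin{lemma}
\label{lem:flow}
Every strategy satisfies
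\[
\E(\Pi_\rho)=\E\int_0^\infty\e^{-\alpha t}Q_t\bigl((r-\mu)X_t-rx\bigr)\,\dd t.
\]
In particular, if $\mu\geq r$, then $V=0$ and $Q\equiv0$ is optimal.
\end{lemma}
\begin{proof}
Integration by parts gives
\[
\Pi_t=\int_0^t\e^{-rs}Q_s\bigl((r-\mu)X_s-rx\bigr)\,\dd s-\int_0^t\e^{-rs}Q_s\sigma X_s\,\dd W_s,
\]
and the last term is a martingale because $Q$ is bounded. Since $\Pi_t\leq qx$ and $\rho$ is independent of $\Pi$, we have $\E(\Pi_\rho)=\int_0^\infty\lambda\e^{-\lambda t}\E(\Pi_t)\,\dd t$. The formula follows from Fubini's theorem, which applies because the integrand is non-positive if $\mu\geq r$ and absolutely integrable if $\mu<r$.
\end{proof}

\section{An Auxiliary Control Problem}
\label{Sec3}
Throughout this section and the next we assume that $\mu<r$.

\subsection{Fixing the entry price}
Given a constant $K\geq0$, put $g(y)\coloneqq(\alpha-\mu)y-\alpha K$ and consider
\begin{equation}
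\label{eq:aux}
\widetilde V(x,c,q)\coloneqq\sup_{Q\text{ admissible}}J(Q),\qquad J(Q)\coloneqq\E\int_0^\infty\e^{-\alpha t}Q_t\,g(X_t)\,\dd t.
\end{equation}
By Lemma~\ref{lem:flow}, $\E(\Pi_\rho)=aJ(Q)$ when
\begin{equation}
\label{eq:aK}
a\coloneqq\frac{r-\mu}{\alpha-\mu}\qquad\text{and}\qquad K=\frac{rx}{a\alpha}.
\end{equation}
We borrow from \citet{GH22} the device of holding this constant fixed while $x$ varies. For the rest of this section, $K>0$.

Let $m$ and $-n$ be the positive and negative roots of $\frac12\sigma^2k(k-1)+\mu k=\alpha$, and put $\gamma\coloneqq m+n$. Then $m>1$, because $\mu<\alpha$. We shall use the identities
\begin{equation}
\label{eq:roots}
\begin{gathered}
(\LL-\alpha)x^k=\tfrac12\sigma^2(k-m)(k+n)x^k,\\
\alpha=\tfrac12\sigma^2mn,\qquad\alpha-\mu=\tfrac12\sigma^2(m-1)(n+1).
\end{gathered}
\end{equation}
Finally, define
\[
p(x)\coloneqq x^{n+1}-Kx^n\qquad\text{and}\qquad z_\infty\coloneqq\frac{nK}{n+1}.
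\]
Since $p'(x)=(n+1)x^{n-1}(x-z_\infty)$, the point $z_\infty$ is the unique minimiser of $p$, and $p''(z_\infty)>0$.

\subsection{The marginal value of a share}
This subsection motivates the construction; only its definitions are used in the proofs. Let $b\coloneqq x+c/q$ be the price at which equity would vanish if the trader did nothing. We call it the \emph{barrier}. The pair $(x,b)$ lies in
\[
\St\coloneqq\{(x,b)\,|\,0<x\leq\theta b\},
\]
and homogeneity in $(c,q)$ gives $\widetilde V(x,c,q)=qU(x,b)$ for some function $U$. To any sufficiently smooth $U$ we associate
\begin{equation}
\label{eq:GPsi}
G\coloneqq U-(b-x)U_b\qquad\text{and}\qquad\Psi\coloneqq\alpha U-\LL U-g.
\end{equation}
A repurchase leaves equity unchanged, and
\begin{equation}
\label{eq:marginal}
\frac{\partial}{\partial q}\,qU(x,x+c/q)=G(x,x+c/q).
\end{equation}
Thus $G$ is the marginal value of keeping a share short. We expect $\min\{G,\Psi\}=0$ on $\St$, with $G=0$ on the line $x=\theta b$, where covering is compulsory.

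Suppose that the trader waits while $z(b)<x<\theta b$. In that region $\Psi=0$, so $U(x,b)-(x-K)$ is a combination of $x^{-n}$ and $x^m$ with coefficients depending on $b$. Consequently $P\coloneqq x^nG$ has the form
\begin{equation}
\label{eq:P}
P(x)=p(x)+A_0+A_1x+A_2x^\gamma+A_3x^{\gamma+1}.
\end{equation}
It should have a zero at $\theta b$ and, by smooth fit, a double zero at $z(b)$. When $h=0$, differentiating $U(b,b)=0$ shows that the zero at $b$ is double as well. When $h>0$, we shall keep track of a fourth zero $v(b)>b$, outside the state space. Lastly, $\partial_bP=-(b-x)x^nU_{bb}$ vanishes at $z(b)$, so it should be a multiple of $(b-x)(x^\gamma-z(b)^\gamma)$. This determines how the zeros move.

\subsection{Counting zeros}
We use Descartes' rule of signs for real exponents \citep[see][]{Jam06}. It states that a non-zero finite sum $\sum_ia_ix^{k_i}$, with $k_1<k_2<\cdots$, has at most as many zeros in $(0,\infty)$, counted with multiplicity, as there are sign changes among its non-zero coefficients.

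In particular, a non-zero element of $\mathcal{E}\coloneqq\operatorname{span}\{1,x,x^\gamma,x^{\gamma+1}\}$ has at most three positive zeros. Hence, for each $(z,u,v)\in(0,\infty)^3$, exactly one function $P$ of the form \eqref{eq:P} vanishes at $z,z,u,v$, where repeated points denote multiple zeros. Its coefficients solve the non-singular linear system
\[
P[z]=P[z,z]=P[z,z,u]=P[z,z,u,v]=0,
\]
in which brackets denote divided differences. They are therefore smooth functions of $(z,u,v)$ on all of $(0,\infty)^3$, including where the points coincide. Newton's interpolation formula gives
\begin{equation}
\label{eq:factor}
P(x)=(x-z)^2(x-u)(x-v)R(x),
\end{equation}
where $R(x)\coloneqq P[z,z,u,v,x]$ is jointly continuous in $(x,z,u,v)$.

\begin{lemma}
\label{lem:descartes}
If $A_1\leq0$, then $A_3>0$ and $R(x)>0$ for all $x>0$.
\end{lemma}
\begin{proof}
The exponents $1$ and $n$ both lie in $(0,n+1)$, and $n+1<\gamma$. In order of increasing exponent, the coefficients of $P$ are therefore $A_0$, then one or two negative numbers, then $1$, $A_2$ and $A_3$. This sequence has at most four sign changes, and it has four only if $A_0>0$ and $A_2<0<A_3$. Since $P$ vanishes at $z,z,u,v$, these inequalities hold and $R$ has no zeros. As $A_3>0$, $R$ is positive for large $x$, and hence everywhere.
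\end{proof}

\subsection{Constructing the free boundary}
From now on $u\coloneqq\theta b$, and $P$ is the function with zeros $z,z,u,v$. Define
\[
\eta\coloneqq
\begin{cases}
\dfrac{-\theta P_x(u)}{(b-u)(u^\gamma-z^\gamma)}&\text{if $h>0$};\\[3mm]
\dfrac{P_{xx}(b)}{b^\gamma-z^\gamma}&\text{if $h=0$},
\end{cases}
\]
and consider the system
\begin{equation}
\label{eq:ode}
\frac{\dd z}{\dd b}=-\eta\,\frac{\gamma z^{\gamma-1}(b-z)}{P_{xx}(z)},\qquad
\frac{\dd v}{\dd b}=\eta\,\frac{(v-b)(v^\gamma-z^\gamma)}{P_x(v)}.
\end{equation}
When $h=0$, the second equation is replaced by $v=b$. Solutions are required to have $0<z<u$, non-zero denominators, and $v>b$ if $h>0$. Along a solution we write $P(x,b)$, $\eta(b)$ and $A_i(b)$.

\begin{lemma}
\label{lem:flowP}
Along any solution of \eqref{eq:ode},
\begin{equation}
\label{eq:Pb}
P_b(x,b)=\eta(b)(b-x)\bigl(x^\gamma-z(b)^\gamma\bigr)
\end{equation}
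for all $x>0$. In particular, $A_1'=\eta z^\gamma$ and $A_3'=-\eta$.
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:Pb} belong to $\mathcal{E}$, so it suffices to show that their difference vanishes at $z,z,u,v$. Differentiating $P(z(b),b)=P_x(z(b),b)=0$ gives $P_b(z)=0$ and $P_{bx}(z)=-P_{xx}(z)z'$. If $h>0$, we likewise have $P_b(u)=-\theta P_x(u)$ and $P_b(v)=-P_x(v)v'$. If $h=0$, we have $P_b(b)=0$ and $P_{bx}(b)=-P_{xx}(b)$. By \eqref{eq:ode} and the definition of $\eta$, the right-hand side of \eqref{eq:Pb} has the same four values.
\end{proof}

The boundary condition for \eqref{eq:ode} is imposed at $b=\infty$. To state it, put
\begin{equation}
\label{eq:M}
M\coloneqq\frac{(1+h)^m}{1+mh}\qquad\text{and}\qquad\varphi(s)\coloneqq1-mMs^{m-1}+(m-1)Ms^m.
\end{equation}
The function $\varphi$ is strictly decreasing on $(0,1)$, increases strictly to infinity on $(1,\infty)$, and vanishes at $\theta$. If $h>0$, it has exactly one other zero $w_*>1$. If $h=0$, it has a double zero at $w_*\coloneqq1$.

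\begin{proposition}
\label{prop:boundary}
There exist $b_0>0$ and a solution of \eqref{eq:ode} on $(b_0,\infty)$ with the following properties.
\begin{enumerate}
\item As $b\uparrow\infty$, we have $z(b)\to z_\infty$ and $v(b)/b\to w_*$. Moreover,
\[
\eta(b)\sim m(m-1)Mb^{-m-1}\qquad\text{and}\qquad(A_0,A_1,A_2,A_3)\to(-p(z_\infty),0,0,0).
\]
\item On $(b_0,\infty)$, we have $A_1<0$, $\eta>0$ and $z'<0$.
\item As $b\downarrow b_0$, $v(b)$ has a finite limit and $z(b)\uparrow z_0\coloneqq\theta b_0$. Moreover, $z_0>\alpha K/(\alpha-\mu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a solution for large $b$.} Put $w\coloneqq v/b$, $D_2\coloneqq b^{m-1}A_2$, $D_3\coloneqq b^mA_3$ and
\[
\xi=(\xi_1,\xi_2,\xi_3)\coloneqq(b^{-1},b^{-n},b^{1-m}),
\]
so that $\xi_1\xi_2\xi_3=b^{-\gamma}$. When $h=0$, the variable $w$ and its equation are to be omitted below. With $S(s)\coloneqq b^{-n-1}P(bs)$, we have
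\begin{align*}
P(x)&=p(x)+A_0+A_1x+\xi_3D_2x^\gamma+\xi_1\xi_3D_3x^{\gamma+1},\\
S(s)&=s^{n+1}+D_2s^\gamma+D_3s^{\gamma+1}-\xi_1Ks^n+\xi_1\xi_2A_0+\xi_2A_1s.
\end{align*}
The conditions defining $P$ are $P(z)=P_x(z)=0$, together with $S(\theta)=S(w)=0$ if $h>0$, or $S(1)=S'(1)=0$ if $h=0$. Regard $\xi$ as a free parameter. At $\xi=0$ these conditions split into two non-singular $2\times2$ linear systems. Hence $(A_0,A_1,D_2,D_3)$ is a smooth function of $(z,w,\xi)$ near the point $\mathbf{o}\coloneqq(z_\infty,w_*,0)$, and
\begin{equation}
\label{eq:limitcoef}
(A_0,A_1,D_2,D_3)=\bigl(-p(z_\infty),0,-mM,(m-1)M\bigr)\qquad\text{at }\mathbf{o}.
\end{equation}
The quantity $N\coloneqq b^{m+1}\eta$ is given by
\[
N=\frac{-\theta S'(\theta)}{(1-\theta)(\theta^\gamma-\xi_1\xi_2\xi_3z^\gamma)}\quad\text{if $h>0$},\qquad
N=\frac{S''(1)}{1-\xi_1\xi_2\xi_3z^\gamma}\quad\text{if $h=0$}.
\]
With dots denoting derivatives with respect to $\ln b$, the system \eqref{eq:ode} becomes
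\begin{equation}
\label{eq:scaled}
\dot z=-\xi_3N\frac{\gamma z^{\gamma-1}(1-\xi_1z)}{P_{xx}(z)},\qquad
\dot w=N\frac{(w-1)(w^\gamma-\xi_1\xi_2\xi_3z^\gamma)}{S'(w)}-w.
\end{equation}
At $\mathbf{o}$ we have $P_{xx}(z)=p''(z_\infty)>0$ and $S(s)=s^{n+1}\varphi(s)$, whence
\[
sS'(s)-(n+1)S(s)=m(m-1)M(s-1)s^\gamma.
\]
If $h>0$, this gives $S'(s)=m(m-1)M(s-1)s^{\gamma-1}$ for $s\in\{\theta,w_*\}$. If $h=0$, differentiating it gives $S''(1)=m(m-1)M$. In both cases $N=m(m-1)M$ at $\mathbf{o}$, and the right-hand sides of \eqref{eq:scaled} are smooth near $\mathbf{o}$ and vanish there.

Let $\delta\coloneqq\frac13\min\{1,n,m-1\}$ and $\varepsilon\coloneqq b^{-\delta}$. Substitute
\[
\xi=\bigl(|\varepsilon|^{1/\delta},|\varepsilon|^{n/\delta},|\varepsilon|^{(m-1)/\delta}\bigr)
\]
into \eqref{eq:scaled}, and add the equation $\dot\varepsilon=-\delta\varepsilon$. The result is an autonomous $C^2$ system in $(z,w,\varepsilon)$ with an equilibrium at $(z_\infty,w_*,0)$.

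Let $E^s$ be the sum of the generalised eigenspaces of the Jacobian at this equilibrium whose eigenvalues have negative real part. The stable manifold theorem provides a $C^1$ manifold through the equilibrium, tangent to $E^s$, such that solutions starting on it converge to the equilibrium. Hyperbolicity is not needed for this \citep{Kel67}. The coordinate $\varepsilon$ is a left eigenvector of the Jacobian with eigenvalue $-\delta$. It vanishes on the generalised eigenspaces of all other eigenvalues, so it does not vanish identically on $E^s$. The manifold therefore contains a point with $\varepsilon>0$.

The trajectory through that point, parametrised by $b=\varepsilon^{-1/\delta}$, solves \eqref{eq:ode} for all large $b$. It satisfies (a), by \eqref{eq:limitcoef} and the value of $N$ at $\mathbf{o}$. For large $b$ we have $A_1'=\eta z^\gamma>0$. Since $A_1\to0$, it follows that $A_1<0$ for large $b$.

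\emph{Step 2: continuation.} Let $\mathcal{O}$ be the open set of points $(b,z,v)$ with $0<z<\theta b$, $v>b$ and $A_1<0$. If $h=0$, we take $v=b$ and let $\mathcal{O}$ be the set of $(b,z)$ with $0<z<b$ and $A_1<0$. By Lemma~\ref{lem:descartes} and \eqref{eq:factor}, on $\mathcal{O}$ we have $P_{xx}(z)>0$ and $\eta>0$, and also $P_x(v)>0$ if $h>0$. Hence \eqref{eq:ode} is smooth on $\mathcal{O}$, and its solutions there satisfy $z'<0$, $v'>0$ and $A_1'>0$.

Continue the solution from Step~1 to its maximal interval $(b_0,\infty)$ in $\mathcal{O}$. Then (b) holds, and $b_0>0$ because $\theta b>z(b)>z_\infty$. By monotonicity, as $b\downarrow b_0$, $z$ tends to some $z_0\leq\theta b_0$, $v$ tends to some $v_0\geq b_0$, and $A_1$ tends to a strictly negative limit.

Suppose that $z_0<\theta b_0$. Lemma~\ref{lem:descartes} applies at the limit point, so the denominators in \eqref{eq:ode} and in $\eta$ have non-zero limits. If $h>0$ and $v_0=b_0$, then $v'\to0$, so $v(b)-b$ is negative just to the right of $b_0$, which is impossible. Thus the limit point lies in $\mathcal{O}$, contradicting maximality. Hence $z_0=\theta b_0$.

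\emph{Step 3: the bound on $z_0$.} The limiting function $P(\cdot,b_0)$ has a zero of order at least three at $z_0$. Applying $\LL-\alpha$ to $x^{-n}P(x,b_0)$ at that point and using \eqref{eq:roots}, we obtain
\[
g(z_0)=\tfrac12\sigma^2\bigl((1-\gamma)A_1z_0^{1-n}+(1+\gamma)A_3z_0^{m+1}\bigr).
\]
This is positive, since $\gamma>1$ and $A_1<0<A_3$. Hence $z_0>\alpha K/(\alpha-\mu)$.
\end{proof}

We fix such a solution. The function $\eta=-A_3'$ is integrable near $b_0$, and $s\eta(s)$ is integrable at infinity because $m>1$. Integrating \eqref{eq:Pb} therefore gives
\begin{equation}
\label{eq:Pint}
P(x,b)=p(x)-p(z_\infty)-\int_b^\infty(s-x)\bigl(x^\gamma-z(s)^\gamma\bigr)\eta(s)\,\dd s,
\end{equation}
for all $x>0$ and $b\geq b_0$.

\section{Solving and Verifying the Auxiliary Problem}
\label{Sec4}
\subsection{The candidate value function}
For $K>0$, define the \emph{target barrier}
\begin{equation}
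\label{eq:beta}
\beta(x)\coloneqq
\begin{cases}
\infty&\text{if $x\leq z_\infty$};\\
z^{-1}(x)&\text{if $z_\infty<x<z_0$};\\
(1+h)x&\text{if $x\geq z_0$}.
\end{cases}
\end{equation}
It is a continuous map into $(0,\infty]$, it is strictly decreasing on $(z_\infty,z_0)$, and $\beta(x)>(1+h)x$ for $x<z_0$. For $x,b>0$, put
\begin{equation}
\label{eq:U}
U(x,b)\coloneqq U_\infty(x)-x^{-n}\int_{b_0}^\infty(s-b)^+\bigl(x^\gamma-z(s)^\gamma\bigr)^+\eta(s)\,\dd s,
\end{equation}
where $U_\infty(x)\coloneqq x^{-n}\bigl(p(x\vee z_\infty)-p(z_\infty)\bigr)$.

For $K=0$, we set $z_\infty\coloneqq z_0\coloneqq0$ and $U_\infty(x)\coloneqq x$, and define
\begin{equation}
\label{eq:U0}
\beta(x)\coloneqq(1+h)x\qquad\text{and}\qquad U(x,b)\coloneqq x-Mx^mb^{1-m}.
\end{equation}
In both cases $G$ and $\Psi$ are given by \eqref{eq:GPsi}. The next lemma shows that $U$ solves the variational inequality.

\begin{lemma}
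\label{lem:HJB}
The functions $U$, $U_x$, $U_{xx}$ and $U_b$ are continuous on $(0,\infty)^2$. For $(x,b)\in\St$:
\begin{enumerate}
\item $\Psi(x,b)\geq0$, with strict inequality if and only if $b<\beta(x)$;
\item $G(x,b)\geq0$, with strict inequality if and only if $b>\beta(x)$;
\item $0\leq U(x,b)\leq U_\infty(x)\leq x$, and $U(x,b)>0$ if $z_\infty<x<b$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $K=0$, then $\Psi=0$, $G(x,b)=x\varphi(x/b)$ and $U_b>0$. All claims follow from these facts and $U=G+(b-x)U_b$. Assume now that $K>0$.

\emph{Regularity and (a).} Substituting $y=z(s)$ in \eqref{eq:U} and using \eqref{eq:ode} gives, for $x>z_\infty$,
\[
U(x,b)=U_\infty(x)-\int_{z_\infty}^x\Gamma(x,y)j(y,b)\,\dd y,\qquad\Gamma(x,y)\coloneqq\frac{x^m-y^\gamma x^{-n}}{\gamma y^{m-1}},
\]
where $j(y,b)\coloneqq0$ for $y\geq z_0$, and
\[
j(y,b)\coloneqq y^{-n}P_{xx}\bigl(y,\beta(y)\bigr)\frac{(\beta(y)-b)^+}{\beta(y)-y}\qquad\text{for }z_\infty<y<z_0.
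\]
We claim that $j$ extends continuously to $[z_\infty,\infty)\times(0,\infty)$. As $y\downarrow z_\infty$, Proposition~\ref{prop:boundary}(a) gives $j(y,b)\to z_\infty^{-n}p''(z_\infty)=U_\infty''(z_\infty+)$, locally uniformly in $b$. For the other end, \eqref{eq:factor} gives
\[
P_{xx}\bigl(y,\beta(y)\bigr)=2(u-y)(v-y)R(y),
\]
with $u$, $v$ and $R$ taken at the barrier $\beta(y)$. As $y\uparrow z_0$, $R(y)$ stays bounded and $(u-y)(v-y)/(\beta(y)-y)\to0$. Indeed, if $h>0$, then $u-y\to0$ and $\beta(y)-y\to hz_0>0$. If $h=0$, the ratio equals $\beta(y)-y$, which tends to zero. This proves the claim.

The kernel satisfies $(\LL-\alpha)\Gamma(\cdot,y)=0$, $\Gamma(y,y)=0$ and $\Gamma_x(y,y)=1$. Also $(\LL-\alpha)U_\infty=-g$ on $(z_\infty,\infty)$. Hence $U$, $U_x$ and $U_{xx}$ are continuous for $x>z_\infty$, they tend to zero as $x\downarrow z_\infty$, and
\[
\Psi(x,b)=\tfrac12\sigma^2x^2j(x,b)\qquad\text{for }x>z_\infty.
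\]
For $x\leq z_\infty$ we have $U=0$, so that $\Psi=-g(x)\geq-g(z_\infty)=\frac12\sigma^2nK>0$. This proves (a). Finally,
\begin{equation}
\label{eq:Ub}
U_b(x,b)=x^{-n}\int_{b\vee b_0}^\infty\bigl(x^\gamma-z(s)^\gamma\bigr)^+\eta(s)\,\dd s
\end{equation}
is continuous, and it is positive for $x>z_\infty$.

\emph{(b).} If $x\leq z_\infty$, then $G=0$ and $\beta(x)=\infty$. If $x>z_\infty$ and $(x,b)\in\St$, then \eqref{eq:U}, \eqref{eq:Ub} and \eqref{eq:Pint} give
\[
G(x,b)=x^{-n}P\bigl(x,b\vee\beta(x)\bigr).
\]
For $b\leq\beta(x)$ this vanishes, because $x$ equals either $z(\beta(x))$ or $\theta\beta(x)$. For $b>\beta(x)$ we have $z(b)<x<\theta b\leq v(b)$, so $P(x,b)>0$ by \eqref{eq:factor} and Lemma~\ref{lem:descartes}.

\emph{(c).} The lower bounds follow from $U=G+(b-x)U_b$. The inequality $U\leq U_\infty$ is clear from \eqref{eq:U}. For $x\geq z_\infty$, we have $U_\infty(x)=x-K+(K-z_\infty)(z_\infty/x)^n\leq x$.
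\end{proof}

\subsection{The candidate strategy}
The candidate strategy raises the barrier just enough to keep it at or above $\beta(X)$. With $b=x+c/q$, put
\begin{equation}
\label{eq:Bstar}
B^*_t\coloneqq b\vee\sup_{s\leq t}\beta(X_s),\qquad
T^*\coloneqq\inf\{t\geq0\,|\,X_t\leq z_\infty\text{ or }X_t\geq B^*_t\}.
\end{equation}
Let $Q^*_t\coloneqq0$ for $t\geq T^*$, and
\begin{equation}
\label{eq:Qstar}
Q^*_t\coloneqq\frac{c}{B^*_0-x}\exp\biggl(-\int_{(0,t]}\frac{\dd B^*_s}{B^*_s-X_s}\biggr)\qquad\text{for }t<T^*.
\end{equation}
On $[0,T^*)$ the process $B^*$ is finite, continuous and strictly above $X$, so $Q^*$ is continuous with values in $(0,q]$. The product rule gives $\dd\bigl(Q^*(B^*-X)\bigr)=-Q^*\,\dd X$. The equity on this interval is therefore $Q^*(B^*-X)$, which is positive and at least $hQ^*X$. From $T^*$ onwards the equity is constant and non-negative. Thus $Q^*$ is admissible.

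\subsection{Verification}
\begin{theorem}
\label{thm:verification}
Let $\mu<r$ and $K\geq0$. Then $\widetilde V(x,c,q)=qU(x,x+c/q)$, and $Q^*$ is the unique optimal strategy for Problem~\eqref{eq:aux}.
\end{theorem}
\begin{proof}
\emph{Step 1: an upper bound.} Let $Q$ be admissible, and let $T\coloneqq\inf\{t\geq0\,|\,Q_t=0\}$. On $[0,T)$ define $B\coloneqq X+Y/Q$, with $B_{0-}\coloneqq b$. By \eqref{eq:adm}, $B>X$ and $(X,B)\in\St$. Since $\dd(QB)=\dd(QX+Y)=X\,\dd Q$, we have $QB\leq qb$, and $B$ has locally finite variation on $[0,T)$. It jumps upwards exactly when $Q$ jumps, and the continuous parts satisfy
\begin{equation}
\label{eq:dB}
Q\,\dd B^c=-(B-X)\,\dd Q^c.
\end{equation}
In particular, $B$ is non-decreasing.

Put $Z_t\coloneqq\e^{-\alpha t}Q_tU(X_t,B_t)$ and $Z_{0-}\coloneqq qU(x,b)$. It\^o's formula, together with \eqref{eq:marginal} and \eqref{eq:dB}, gives for $t<T$
\begin{equation}
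\label{eq:ito}
Z_t+\int_0^t\e^{-\alpha s}Q_sg(X_s)\,\dd s+\Lambda_t=qU(x,b)+\int_0^t\e^{-\alpha s}Q_s\sigma X_sU_x(X_s,B_s)\,\dd W_s,
\end{equation}
where $\Lambda_{0-}\coloneqq0$ and
\begin{equation}
\label{eq:loss}
\begin{split}
\Lambda_t\coloneqq{}&\int_0^t\e^{-\alpha s}Q_s\Psi(X_s,B_s)\,\dd s+\int_0^t\e^{-\alpha s}G(X_s,B_s)\,(-\dd Q^c_s)\\
&+\sum_{0\leq s\leq t}\e^{-\alpha s}\int_{Q_s}^{Q_{s-}}G(X_s,X_s+Y_s/y)\,\dd y.
\end{split}
\end{equation}
The points in the last integral lie in $\St$, because $Y_s\geq hQ_{s-}X_s$. By Lemma~\ref{lem:HJB}, $Z\geq0$ and all three terms in \eqref{eq:loss} are non-negative and non-decreasing.

Let $T_k\coloneqq k\wedge\inf\{t\geq0\,|\,Q_t\leq1/k\text{ or }X_t\notin(1/k,k)\}$, so that $T_k\uparrow T$. Before $T_k$ we have $b\leq B\leq kqb$, so the stochastic integrand in \eqref{eq:ito} is bounded. Take left limits at $T_k$ in \eqref{eq:ito}, take expectations, and let $k\to\infty$. Dominated and monotone convergence give
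\begin{equation}
\label{eq:gap}
qU(x,b)-J(Q)=\E(\Lambda_{T-})+\lim_{k\to\infty}\E(Z_{T_k-})\geq0.
\end{equation}

\emph{Step 2: $Q^*$ attains the bound.} For $Q=Q^*$ we have $T=T^*$ and $B=B^*$. The first term in \eqref{eq:loss} vanishes because $B^*\geq\beta(X)$. The second vanishes because $B^*$ increases only when $B^*=\beta(X)$. The only possible jump before $T^*$ is at time zero, and it passes through barriers in $[b,\beta(x)]$, where $G=0$. Hence $\Lambda_{T-}=0$.

Next, $Z_{T-}=0$ almost surely. If $T=\infty$, this follows from $Z_t\leq q\e^{-\alpha t}X_t\to0$. If $T<\infty$ and $X_T\leq z_\infty$, it follows from $U\leq U_\infty$. In the remaining case $X_T=B^*_T$, so $h=0$ and $U(X_T,X_T)=G(X_T,X_T)=0$. Moreover, $Z_{T_k-}\leq q\sup_t\e^{-\alpha t}X_t$. This supremum is integrable, since it has a Pareto law with index $1+2(\alpha-\mu)/\sigma^2>1$. The limit in \eqref{eq:gap} is therefore zero, and $J(Q^*)=qU(x,b)$.

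\emph{Step 3: uniqueness.} Let $Q$ be optimal. By \eqref{eq:gap} and Fatou's lemma, $\Lambda_{T-}=0$ and $\liminf_kZ_{T_k-}=0$ almost surely. Lemma~\ref{lem:HJB}(a) gives $B_t\geq\beta(X_t)$ for almost every $t<T$, and then for every $t<T$ by right-continuity. Since $B$ is non-decreasing, $B\geq B^*$ on $[0,T)$.

By Lemma~\ref{lem:HJB}(b), the measure $\dd B$ on $[0,T)$, including its atoms, is carried by $\{s\,|\,B_s\leq\beta(X_s)\}$. If $B_t>B^*_t$ for some $t<T$, then the set $\{s\leq t\,|\,B_s>B^*_t\}$ has positive $\dd B$-measure, although $B_s>\beta(X_s)$ on it. This contradiction shows that $B=B^*$ on $[0,T)$. As $X<B<\infty$ there, we have $T\leq T^*$, and \eqref{eq:dB} gives $Q=Q^*$ on $[0,T)$.

Finally, on $\{T<T^*\}$ we have $Q_{T-}>0$ and $z_\infty<X_T<B_{T-}<\infty$, so $Z_{T-}>0$ by Lemma~\ref{lem:HJB}(c). This event is therefore null, and $Q=Q^*$.
\end{proof}

The value function determines $\beta$ through Lemma~\ref{lem:HJB}(b). Hence $b_0$ and the curve $z$ do not depend on which solution was chosen in Proposition~\ref{prop:boundary}.

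\section{The Solution to the Short Covering Problem}
\label{Sec5}
\subsection{The optimal strategy}
From now on $x$ is the entry price. When $\mu<r$, the constants $a$ and $K$ are given by \eqref{eq:aK}, and $U$ and $\beta$ are the corresponding functions. By \eqref{eq:roots} and Proposition~\ref{prop:boundary}(c),
\begin{equation}
\label{eq:levels}
z_\infty=\frac{m-1}{m}\,\frac{rx}{r-\mu},\qquad\text{and}\qquad z_0>\frac{rx}{r-\mu}\quad\text{if }r>0.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $x,c,q>0$ and $h\geq0$ satisfy $c\geq hqx$. Problem~\eqref{eq:problem} has the following solution.
\begin{enumerate}
\item If $\mu\geq r$, then $V=0$ and immediate covering is optimal.
\item If $\mu<r$ and $r>0$, then $V(x,c,q)=aqU(x,x+c/q)$, with $U$ given by \eqref{eq:U}. The unique optimal strategy is \eqref{eq:Bstar}--\eqref{eq:Qstar}, with $\beta$ given by \eqref{eq:beta}.
\item If $\mu<r=0$, then
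\[
V(x,c,q)=\frac{-\mu qx}{\lambda-\mu}\biggl(1-\frac{(1+h)^m}{1+mh}\Bigl(\frac{qx}{qx+c}\Bigr)^{m-1}\biggr).
\]
The unique optimal strategy is \eqref{eq:Bstar}--\eqref{eq:Qstar}, with $z_\infty=0$ and $\beta(y)=(1+h)y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is contained in Lemma~\ref{lem:flow}. Parts (b) and (c) follow from $\E(\Pi_\rho)=aJ(Q)$ and Theorem~\ref{thm:verification}, with $K>0$ and $K=0$ respectively.
\end{proof}

The barrier exceeds the price by the equity per share. The optimal strategy therefore covers just enough to maintain
\[
Y_t\geq\bigl(\beta(X_t)-X_t\bigr)Q_t
\]
while the position is open. This is the self-imposed margin schedule of the introduction. In case (c) it coincides with the broker's requirement, so the trader never covers voluntarily. In case (b) it is stricter at prices below $z_0$. Since $\beta$ decreases there, voluntary repurchases after time zero occur only at new lows. As the price rises, the trader does nothing until the broker's constraint binds. He then closes the whole position if $h=0$, and buys back the least permitted amount if $h>0$.

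\subsection{When gradual covering is necessary}
\begin{theorem}
\label{thm:gradual}
Under the assumptions of Theorem~\ref{thm:main}, $V(x,c,q)>0$ if and only if
\begin{equation}
\label{eq:criterion}
\mu<0\qquad\text{or}\qquad2\lambda\mu^2<\sigma^2r(r-\mu).
\end{equation}
If \eqref{eq:criterion} holds and $r>0$, then with positive probability the optimal position decreases continuously from $Q^*_0>0$ to zero before recall. In that case every admissible strategy that almost surely makes finitely many trades is strictly suboptimal, and $V>\Vb$.
\end{theorem}
\begin{proof}
If $\mu\geq r$, then $V=0$ and \eqref{eq:criterion} fails. Let $\mu<r$. By Lemma~\ref{lem:HJB}(c), $V>0$ if and only if $x>z_\infty$. By \eqref{eq:levels}, this is equivalent to $m\mu<r$. For $\mu\leq0$, both this inequality and \eqref{eq:criterion} hold. For $\mu>0$, it says that $\frac12\sigma^2k(k-1)+\mu k-\alpha$ is positive at $k=r/\mu$, which is the second inequality in \eqref{eq:criterion}.

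Now assume \eqref{eq:criterion} and $r>0$, so that $0<z_\infty<x<B^*_0<\infty$. With positive probability, $X$ reaches $z_\infty$ before it reaches $B^*_0$ and before time $\rho$. On that event $B^*_t\uparrow\infty$ as $t\uparrow T^*$, and \eqref{eq:Qstar} gives $Q^*_t\leq Q^*_0B^*_0/B^*_t\to0$. Thus $Q^*$ is continuous on $[0,T^*]$. The last two assertions follow from the uniqueness of $Q^*$ and the fact that $\Vb$ is attained.
\end{proof}

For $h=0$, $q=1$ and $0<\mu<r$, \citet[Theorem~4.3]{GH22} show that a block position is worthless whenever $c\leq\mu x/(r-\mu)$. Theorem~\ref{thm:gradual} shows that this minimum budget is a consequence of indivisibility. Frequent recall can make a divisible position worthless, but a small positive budget cannot.

\section{Comparison with Block Covering}
\label{Sec6}
Throughout this section we assume that $r>0$ and that \eqref{eq:criterion} holds.

\subsection{The size of the short sale}
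A repurchase at time zero simply undoes part of the sale. Our solution therefore also says how many shares are worth selling.

\begin{proposition}
\label{prop:size}
Fix $x$ and $c$, and put $q_*\coloneqq c/(\beta(x)-x)\in(0,\infty]$. Over the sizes with $hqx\leq c$, the value $V(x,c,q)$ is strictly increasing in $q$ for $q\leq q_*$, and equals $ac\,U_b(x,\beta(x))$ for $q\geq q_*$. If $\mu\geq0$, then $q_*<\infty$ and $hq_*x<c$.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:marginal} and Lemma~\ref{lem:HJB}(b). For $q\geq q_*$ we have $G=0$, so the value is constant and equals $aq_*U(x,\beta(x))=ac\,U_b(x,\beta(x))$. If $\mu\geq0$, then \eqref{eq:levels} gives $z_0>x$, so that $\beta(x)-x>hx$.
\end{proof}

Thus, when $\mu\geq0$, the trader holds more initial margin than the broker asks for. This is a risk-neutral counterpart of the underinvestment found by \citet{LL04}.

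\subsection{The timing of repurchases}
Let $h=0$ and $b=x+c/q>rx/(r-\mu)$. In our notation, \citet[Proposition~3.1(a) and Theorem~4.3(a)]{GH22} prove the following. There is exactly one $z_*(b)\in(0,b)$ for which some solution $f$ of $(\LL-\alpha)f=-g$ satisfies $f(z_*)=f'(z_*)=f(b)=0$. The best block strategy closes once the price is at or below $z_*(b)$, and $\Vb=aqf(x)$ if $x>z_*(b)$.

The next result shows that gradual covering begins above this threshold and ends below it. Its hypothesis $b>b_0$ implies $b>rx/(r-\mu)$, by \eqref{eq:levels}. If instead $b\leq b_0$, then $b<\beta(x)$ and covering begins at time zero.

\begin{proposition}
\label{prop:timing}
If $h=0$ and $b>b_0$, then $z_\infty<z_*(b)<z(b)$.
\end{proposition}
\begin{proof}
For $y\in(0,b)$, put $\chi(y)\coloneqq(p(y)-p(b))/(b^\gamma-y^\gamma)$. The solutions of $(\LL-\alpha)f=-g$ that vanish at $b$ are
\begin{equation}
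\label{eq:blockf}
f(y)=y^{-n}(b^\gamma-y^\gamma)\bigl(\chi(y)-C\bigr),\qquad C\in\mathbb{R}.
\end{equation}
Hence $z_*(b)$ is the only stationary point of $\chi$. We have $\chi'(z_\infty)<0$, because $p'(z_\infty)=0$ and $p(z_\infty)<p(b)$. Since $P(b,b)=0$, we can also write
\[
\chi(y)=\frac{P(y,b)}{b^\gamma-y^\gamma}+A_2+bA_3+A_1\frac{b-y}{b^\gamma-y^\gamma}+A_3b^{-\gamma}\frac{b-y}{y^{-\gamma}-b^{-\gamma}}.
\]
The first term has zero derivative at $z(b)$. By the strict convexity of $y^\gamma$ and $y^{-\gamma}$, the last two fractions have negative and positive derivatives, respectively. As $A_1<0<A_3$, we get $\chi'(z(b))>0$. The stationary point therefore lies in $(z_\infty,z(b))$.
\end{proof}

\subsection{The cost of a maintenance margin}
As the budget grows, gradual and block covering have the same limiting value $aqU_\infty(x)$. Their shortfalls from this limit respond differently to $h$.

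\begin{proposition}
\label{prop:cost}
Fix $x$, $q$ and $h$, and put $\Delta(c)\coloneqq aq\,(x^m-z_\infty^\gamma x^{-n})(c/q)^{1-m}$. As $c\uparrow\infty$,
\[
aqU_\infty(x)-V\sim\frac{(1+h)^m}{1+mh}\,\Delta(c)\qquad\text{and}\qquad aqU_\infty(x)-\Vb\sim(1+h)^{m-1}\Delta(c).
\]
\end{proposition}
\begin{proof}
The first relation follows from \eqref{eq:U}, Proposition~\ref{prop:boundary}(a) and the identity
\[
m(m-1)\int_b^\infty(s-b)s^{-m-1}\,\dd s=b^{1-m}.
\]
In the block problem, $h$ only replaces the knock-out level $b$ by $\theta b$, so it suffices to treat $h=0$. Then $z_*\to z_\infty$ by Proposition~\ref{prop:timing}, and so $\chi(z_*)\sim-b^{1-m}$. The equation $\chi'(z_*)=0$ reads $p'(z_*)=-\gamma z_*^{\gamma-1}\chi(z_*)$. It follows that $z_*-z_\infty=O(b^{1-m})$ and $p(z_*)-p(z_\infty)=O(b^{2-2m})$. Taking $C=\chi(z_*)$ in \eqref{eq:blockf} gives
\[
f(x)=x^{-n}\bigl(p(x)-p(z_*)+\chi(z_*)(x^\gamma-z_*^\gamma)\bigr),
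\]
which yields the second relation.
\end{proof}

For small $h$, the two factors are $1+\frac12m(m-1)h^2+O(h^3)$ and $1+(m-1)h+O(h^2)$. To leading order in a large budget, the extra cost of a small maintenance margin is thus of second order under gradual covering and of first order under block covering.

\subsection{An example in closed form}
Let $h=0$, $\mu=0$ and $\lambda+r=\sigma^2$. Then $m=2$, $n=1$, $a=r/\alpha$, $K=x$ and $z_\infty=x/2$. The function $P$ is a quartic whose quadratic coefficient is one, so
\[
P(y,b)=\frac{(y-z)^2(y-b)^2}{z^2+4zb+b^2}.
\]
Here $P_{xx}(z)=P_{xx}(b)$, and \eqref{eq:ode} reduces to the Riccati equation $3y^2\beta'=-(\beta^2+y\beta+y^2)$. The solution that is infinite at $x/2$ is
\[
\beta(y)=y\biggl(\sqrt3\coth\Bigl(\frac{\ln(2y/x)}{\sqrt3}\Bigr)-2\biggr),\qquad\frac x2<y<z_0=\frac x2\bigl(2+\sqrt3\bigr)^{\sqrt3/2}.
\]
Put $t\coloneqq\beta(x)/x\approx2.557$. Although the broker requires no margin, the trader starts with collateral of at least about 156\% of the value of the shares he keeps short. By \eqref{eq:Ub} and Lemma~\ref{lem:flowP}, $U_b(x,\beta(x))=A_1/x+A_3x^2$, with the coefficients taken at $b=\beta(x)$. Proposition~\ref{prop:size} then gives
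\[
V(x,c,q)=\frac{2+2t-t^2}{1+4t+t^2}\,ac\approx0.0325\,ac\qquad\text{for }c\leq(t-1)qx.
\]

For block covering, $yf(y)=(y-z_*)^2(b-y)/(2z_*+b)$, and the linear coefficient of this cubic must equal $-x$. Thus $\omega\coloneqq z_*/x\in(\frac12,1)$ solves $(2\omega-1)b=\omega(2-\omega)x$, and
\[
\Vb(x,c,q)=\frac{(1-\omega)^2(2\omega-1)}{3\omega^2}\,ac.
\]
If the collateral is half the sale proceeds, then $\omega=(\sqrt7-1)/2$ and $\Vb\approx0.0100\,ac$, so gradual covering is worth more than three times as much. Much of this gain comes from reducing the position at time zero, but not all of it. Over all sizes $q$, the block value is largest when $\omega=(\sqrt5-1)/2$, where it is approximately $0.0301\,ac$. Gradual covering exceeds even that value by about 8\%.

\end{document}
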